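# Gradient Descent Learns Exact Embeddings of Sparse Graphs in Nearly Optimal Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Inner-product embeddings trained with a logistic loss are a basic tool in graph learning and retrieval. Experiments show that they reproduce sparse graphs exactly in very low dimension. Such embeddings are known to exist, but whether gradient descent finds them has remained open. We show that it does. Consider any graph with $n$ nodes and maximum degree $\Delta\le n/\mathrm{polylog}(n)$, and start from one Gaussian factor of suitable scale and one zero factor. Gradient descent on the logistic PCA loss then finds an exact embedding in dimension $O(\Delta\log^{12}n)$ within $O(n\log n)$ steps, and drives the loss to zero. Dimension $\Omega(\Delta)$ is necessary in the worst case, and the model linearized at initialization needs dimension $\Omega(n)$. The proof also identifies the mechanism: training creates a bias shared by all pairs, and each edge overcomes that bias through negative feedback. The result extends to top-$k$ retrieval with the sigmoid loss.

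## 1 Introduction

An embedding model assigns vectors $U_i,V_j\in\mathbb R^d$ to objects and declares $i$ and $j$ related when $\langle U_i,V_j\rangle>0$. Word vectors, node embeddings and dense retrievers use scores of this form, with $d$ far below the number of objects.

The capacity of the model is well understood. Every graph of maximum degree $\Delta$ has an exact embedding in dimension $2\Delta+1$, which can be constructed by polynomial interpolation (Alon et al., 1985; Chanpuriya et al., 2020). In practice, however, embeddings are obtained by minimizing a non-convex loss. Chanpuriya et al. (2020) found that minimizing the logistic PCA loss reproduces real networks exactly, for example one with over 19,000 nodes in dimension 48. Bangachev et al. (2026) observed a similar success of the bias-free sigmoid loss in top-$k$ retrieval. Neither work gives a guarantee for training. This leaves the following question.

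> *Does gradient descent on the logistic loss find an exact embedding of every sparse graph, in a dimension close to the best possible?*

We answer yes, up to logarithmic factors. Our starting point is the analysis of Mamba by Jiang et al. (2025). They follow the inner products between individual Gaussian-initialized vectors. Each vector's squared norm supplies negative feedback to its target inner product, and an induction keeps the cross terms small. Their setting has many more dimensions than vectors. We carry the idea to a setting with up to exponentially more vectors than dimensions. Our contributions are as follows.

- We prove that gradient descent, with no bias parameter, regularizer or added noise, finds an exact embedding of every graph of maximum degree $\Delta$ in dimension $\widetilde O(\Delta)$. The general guarantees we know of need dimension $\Omega(n)$ for this problem.
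- We combine the negative-feedback induction with a two-stage leave-one-out argument. This controls the interference between vectors along the whole trajectory.
- We describe the learned scores and show that a linearized model cannot produce them.

## 2 Related Work

**Exact Embeddings.** The least dimension of an exact embedding is the sign rank (Alon et al., 1985). Weller et al. (2025) studied it for retrieval. Their experiments with the InfoNCE loss suggested that top-2 retrieval over $n$ documents needs dimension about $n^{1/3}$. Wang et al. (2026) showed that dimension $2k$ suffices for top-$k$ retrieval with a threshold, and pointed to optimization as a remaining obstacle. Bangachev et al. (2026) determined the dimension needed for the optimal margin. These theorems concern existence, whereas ours concerns training.

**Training Dynamics of Factorized Models.** Width-based guarantees for linear networks (Du and Hu, 2019; Zhang and Peyré, 2026) require an inner dimension at least as large as one side of the matrix, which here means $d\ge n$. Results in lower dimension assume a planted model, such as a block model (Harker and Bhaskara, 2024) or latent factors with a good starting point (Huang and Gu, 2026). Choi et al. (2026) prove a constant prediction gain for jointly trained softmax embeddings in dimension of order $\sqrt n$. We treat arbitrary sparse graphs and obtain zero error.

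Besides the idea of Jiang et al. (2025), we use three known tools. Leave-one-out trajectories come from Chen et al. (2019) and Ma et al. (2020). Lemma A.2 is a form of the energy inequality for least mean squares (Hassibi et al., 1996). Lemma A.3 adapts the late-phase argument of Lyu and Li (2020).

## 3 Problem Setup

**Data Model.** Fix $A\in\{0,1\}^{n\times m}$ with $3\le n\le m$. A pair $(i,j)$ is an *edge* if $A_{ij}=1$. For a graph, $m=n$ and $A$ is its adjacency matrix. For retrieval, rows are documents and columns are queries. Put $y_{ij}=2A_{ij}-1$.

**Embedding Model.** The parameters are vectors $U_1,\dots,U_n,V_1,\dots,V_m\in\mathbb R^d$. They are *exact* if $y_{ij}\langle U_i,V_j\rangle>0$ for all $i,j$.

**Training Algorithm.** Let $\sigma(x)=1/(1+e^{-x})$ and $\ell(x)=\log(1+e^{-x})$. We run gradient descent on all the vectors, with step size $\eta/\sqrt{nm}$, on the loss

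$$\mathcal L=\sum_{i,j}\ell\big(y_{ij}\langle U_i,V_j\rangle\big).$$

This is the logistic PCA loss, also called the bias-free sigmoid loss.

## 4 Main Results

Let $L=\log m$ and $\kappa=c_0L^{-3}$, where $c_0>0$ is a sufficiently small absolute constant.

**Assumption 4.1.**

1. For an integer $\Delta\ge1$, each column of $A$ has at most $\Delta$ ones and each row has at most $\Delta m/n$ ones.
2. The dimension satisfies $\kappa^{-4}\Delta\le d\le n$.
3. Initially $V_j=0$, and the $U_i\sim\mathcal N(0,\tau^2\sqrt{m/n}\,I_d)$ are independent, with $\kappa^{-1}\sqrt{\Delta/d}\le\tau\le\kappa$.
4. The learning rate satisfies $1/m\le\eta\le c_0/L$.

For a graph, (1) says only that the maximum degree is at most $\Delta$. Condition (2) allows $d=O(\Delta L^{12})$ and makes the range in (3) nonempty. Starting with one random factor and one zero factor is also the convention in word2vec (Mikolov et al., 2013), although the scale there is different.

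Put $\beta=\tau^2d$ and $T=\lceil nmd/\eta\rceil$. Define the accumulated residual

$$\Omega_{ij}(t)=\frac\eta nA_{ij}\sum_{s<t}\sigma\big(-\langle U_i(s),V_j(s)\rangle\big).$$

**Theorem 4.1.** Under Assumption 4.1, the following hold with probability at least $1-1/m$, for an absolute constant $C$.

(a) *Learned scores.* For each $t\le T$ there is a number $b_t$ such that, for all $i,j$,
$$\big|\langle U_i(t),V_j(t)\rangle+b_t-\beta\,\Omega_{ij}(t)\big|\le 1/10.$$
Moreover, $2\le b_t\le CL$ for $CL/\eta\le t\le T$.

(b) *Exactness.* At most $n/\eta$ of the iterates $t=0,1,2,\dots$ fail to be exact. Every iterate with $t\ge T$ is exact.

(c) *Loss.* $\mathcal L(t)\le T/t$ for all $t\ge2T$.

**Mechanism.** By (a), the model builds a bias $-b_t$ although it has no bias parameter. This bias rejects all non-edges at once. Each edge then raises its own score in proportion to its accumulated residual. With $\eta=c_0/L$, part (b) gives an exact iterate within $O(nL)$ steps.

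**Optimality of the Dimension.** Alon et al. (1985) prove that some $\Delta\times\Delta$ binary matrix has no exact embedding in dimension below $\Delta/32$. Padding this matrix with zeros preserves condition (1). The dimension in Theorem 4.1 is therefore optimal up to a factor $O(L^{12})$.

**Top-$k$ Retrieval.** Let the columns of $A$ list all $k$-subsets of $n$ documents, as in Weller et al. (2025). Then $m=\binom nk$, and condition (1) holds with $\Delta=k$. For every fixed $k\ge2$ and large $n$, gradient descent thus learns to answer all queries correctly in dimension $O(\log^{12}n)$.

**Comparison with the Kernel Regime.** Since $V(0)=0$, the model linearized at initialization has scores $\langle U_i(0),V_j\rangle$. The next result shows that the motion of $U$ is essential.

**Proposition 4.2.** Let $N=n-\Delta$ and $d\le N/4$, and assume conditions (1) and (3). With probability at least $1-e^{-(N-1)/8}$, no choice of $V$ makes $(U(0),V)$ exact.

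## 5 Proof Sketch

This section sets up the argument. The appendices contain the complete proofs.

**Update Rule.** Put $\mu=n/m$, $u_i=\mu^{1/4}U_i$, $v_j=-\mu^{-1/4}V_j$ and $x_{ij}=\langle u_i,v_j\rangle$. Exactness means that $x_{ij}<0$ on edges and $x_{ij}>0$ elsewhere. Writing $+$ for the next iterate, gradient descent becomes

$$u_i^+=u_i+\eta\mu\sum_jS_{ij}v_j,\qquad v_j^+=v_j+\eta\sum_iS_{ij}u_i,\qquad S_{ij}=\frac{\sigma(-x_{ij})-A_{ij}}n,\tag{1}$$

with $u_i(0)\sim\mathcal N(0,\tau^2I)$ and $v_j(0)=0$. Note that $S_{ij}<0$ on edges and $\Omega_{ij}(t)=A_{ij}\sum_{s<t}\eta|S_{ij}(s)|$.

**Technical Challenges.** There are two difficulties. First, the bias grows out of the empirical mean of the initial vectors, which is amplified polynomially in $n$. Errors must stay small relative to this growing scale. Second, bounding the interference from $\Delta$ neighbors term by term would require $d\gtrsim\Delta^2$.

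### 5.1 Vector-coupled Dynamics

Let $\xi=\frac1n\sum_iu_i(0)$, $\theta=\xi/\|\xi\|$ and $g_i=u_i(0)-\xi$. Write $u_i=g_i+w_i$, so that $w_i(0)=\xi$. Let $\bar w$ and $\bar v$ be the averages of the $w_i$ and of the $v_j$. Define

$$b_t=\langle\bar w,\bar v\rangle,\qquad r_t=\sigma(-b_t),\qquad a_0=\|\xi\|/2,\qquad a_{t+1}=(1+\eta r_t)a_t.$$

We will show that all the $w_i$ and $v_j$ stay close to $a_t\theta$. This common component produces the bias.

### 5.2 Negative Feedback

An edge $(k,j)$ adds $-\Omega_{kj}g_k$ to $v_j$. Since $\|g_k\|^2\approx\beta$, this lowers $x_{kj}$ by about $\beta\Omega_{kj}$, which in turn slows the growth of $\Omega_{kj}$. We must show that the rest of $v_j$ is nearly orthogonal to $g_k$.

Fix a row $k$ and put $h=g_k/(n-1)$. The *leave-one-out run* $(u_i',v_j')$ follows (1) with row $k$ deleted and with the same $n$ and $\mu$. It starts from $u_i'(0)=u_i(0)+h$ and $v_j'(0)=0$. This shift preserves the initial mean, and it makes the run independent of $g_k$. Define

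$$\delta u_i=u_i+h-u_i',\qquad\delta v_j=v_j-v_j',\qquad\|\delta\|_*^2=\sum_{i\ne k}\|\delta u_i\|^2+\mu\sum_j\|\delta v_j\|^2,$$
$$\psi_j=v_j-v_j'+\Omega_{kj}g_k.$$

We first bound $\delta$ globally. We then use that bound to get a much smaller bound on each $\psi_j$.

### 5.3 Fine-grained Induction

Put $\varepsilon=\sqrt{c_0/L}$. We maintain three properties.

- $\mathcal A(t)$: every $z\in\{w_i\}\cup\{v_j\}$ satisfies $\|z-a_t\theta\|\le a_0+a_t/10$.
- $\mathcal B(t)$: $|x_{ij}-b_t+\beta\Omega_{ij}|\le\varepsilon a_t$ for all $i,j$.
- $\mathcal C(t)$: for every deleted row $k$, $\|\delta\|_*\le\varepsilon$ and $\max_j\|\psi_j\|\le\varepsilon a_t/\sqrt\beta$.

All three hold at $t=0$. The following claims are made on the event of Lemma A.1. In each, $t<T$ and all three properties are assumed at times $0,\dots,t$.

**Claim 5.1.** Property $\mathcal C(t+1)$ holds. More strongly, for all $s\le t+1$,

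$$\|\delta(s)\|_*\le C\kappa La_s,\qquad\|\psi_j(s)\|\le C\kappa L^2a_s/\sqrt\beta.\tag{2}$$

**Claim 5.2.** Property $\mathcal A(t+1)$ holds.

**Claim 5.3.** Property $\mathcal B(t+1)$ holds.

These properties bound the total residual accumulated up to time $T$, so the loss becomes small at some step. From then on, the homogeneity of the model keeps it decreasing.

## 6 Conclusion

Gradient descent on the logistic loss finds exact embeddings of all bounded-degree graphs in nearly optimal dimension. It does so by learning a common bias and correcting each edge through negative feedback.

**Limitations.** The theorem concerns full-batch gradient descent with one factor initialized at zero. The experiments cited above use other optimizers and initializations, and we report no experiments of our own. Our bound depends on the maximum degree, so it does not explain the success on networks with large hubs. We have not optimized the constants or the logarithmic factors.

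---

# Appendix

## A Basic Calculations

Throughout, $C$ and $O(\cdot)$ denote absolute constants that do not depend on $c_0$, which is chosen last. For vectors, $O(\cdot)$ bounds the Euclidean norm. We omit time indices when they are clear. We use the following consequences of Assumption 4.1 without further mention:

$$\frac1{\sqrt\beta}\le\sqrt{\frac\Delta\beta}\le\kappa,\qquad\sqrt{\frac\beta n}\le\tau\le\kappa,\qquad\kappa L^{5/2}=\sqrt{c_0}\,\varepsilon,\qquad\eta T\le2m^3,\qquad T\le2m^4.$$

### A.1 Gaussian Statistics

**Lemma A.1.** With probability at least $1-1/m$, the following hold.

- (G1) $\big|\|g_i\|^2-\beta\big|\le\kappa\beta$ for all $i$, and $\frac14\sqrt{\beta/n}\le a_0\le\sqrt{\beta/n}$.
- (G2) $\|\sum_ic_ig_i\|\le C\tau\sqrt n\,\|c\|$ for all $c\in\mathbb R^n$.
- (G3) $\|\sum_ic_iA_{ij}g_i\|\le C\sqrt\beta\,\|c\|$ for all $c$ and all $j$.
- (G4) For every $k$, every $t\le T$ and every vector $z$ of the $k$-th leave-one-out run at time $t$, $|\langle g_k,z\rangle|\le C\tau\sqrt L\,\|z\|$.

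*Proof.* We use two standard bounds. First, $|\chi_d^2-d|\le2\sqrt{ds}+2s$ with probability at least $1-2e^{-s}$. Second, a $p\times d$ standard Gaussian matrix has operator norm at most $\sqrt p+\sqrt d+\sqrt{2s}$ with probability at least $1-e^{-s}$. Take $s=10L$.

Since $g_i\sim\mathcal N(0,\tau^2(1-1/n)I)$ and $\xi\sim\mathcal N(0,\tau^2I/n)$, the first bound gives (G1). The second bound, applied to all the $u_i(0)$, gives (G2), because centering does not increase the operator norm. Applied to the at most $\Delta$ rows adjacent to $j$, it gives (G3), because subtracting $\xi$ adds at most $\sqrt\Delta\|\xi\|\le C\sqrt\beta$.

For $i\ne k$, the covariance of $u_i(0)+g_k/(n-1)$ with $g_k$ is $(-\tau^2/n+\tau^2/n)I=0$. These vectors are jointly Gaussian, so the entire leave-one-out run is independent of $g_k$. A Gaussian tail bound and a union bound over $O(m^6)$ vectors give (G4). ∎

From now on we work on this event, and the argument is deterministic.

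### A.2 Two Lemmas on Gradient Steps

**Lemma A.2.** Let $z(0)=0$ and

$$z^+=z-\eta\sum_i\lambda_i\big(\langle p_i,z\rangle+\zeta_i\big)p_i+\eta f,$$

where all quantities may depend on time, $\lambda_i\ge0$, and $\eta\sum_i\lambda_ip_ip_i^\top\preceq I$. Then

$$\|z(t+1)\|\le\Big(\sum_{s\le t}\eta\sum_i\lambda_i\zeta_i^2\Big)^{1/2}+\sum_{s\le t}\eta\|f\|.$$

*Proof.* Put $\chi_i=\langle p_i,z\rangle+\zeta_i$. The matrix inequality gives $\|\eta\sum\lambda_i\chi_ip_i\|^2\le\eta\sum\lambda_i\chi_i^2$. Therefore

$$\|z^+-\eta f\|^2\le\|z\|^2-\eta\sum\lambda_i(\chi_i^2-2\chi_i\zeta_i)\le\|z\|^2+\eta\sum\lambda_i\zeta_i^2.$$

Now induct, using $\sqrt{(X+Y)^2+Z}\le\sqrt{X^2+Z}+Y$ for $X,Y,Z\ge0$. ∎

**Lemma A.3.** Let $\rho=\sum_i\|U_i\|^2+\sum_j\|V_j\|^2$, and let $\eta'\le1$ be the step size. Suppose that $\mathcal L\le c$ and $\eta'\mathcal L\rho\le c$ at time $t_0$, where $c=10^{-3}$. Then $\mathcal L$ is nonincreasing after $t_0$, and for $t>t_0$,

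$$\mathcal L(t)\le\frac{\rho(t_0)}{3\eta'(t-t_0)}.$$

*Proof.* Consider any time at which both hypotheses hold. Write $\Lambda=\log(1/\mathcal L)$, $z_{ij}=y_{ij}\langle U_i,V_j\rangle$ and $G=\|\nabla\mathcal L\|$. Since $\ell(z_{ij})\le\mathcal L\le c$, we have $z_{ij}\ge0.99\Lambda$ and $\sigma(-z_{ij})\ge0.99\,\ell(z_{ij})$. In particular $\rho\ge1$. By homogeneity,

$$\nu:=-\langle\nabla\mathcal L,(U,V)\rangle=2\sum\sigma(-z_{ij})z_{ij}\ge1.9\,\mathcal L\Lambda,\qquad\nu^2\le\rho G^2.$$

We have $0\le\ell''\le|\ell'|\le\ell$ and $\|\nabla z_{ij}\|^2\le\rho$. Hence $G\le\mathcal L\sqrt\rho$, and the step has length at most $c/\sqrt\rho$. Along the step, the squared parameter norm stays below $2\rho$ and each $z_{ij}$ changes by at most $2c$. The Hessian therefore has norm at most $6\mathcal L\rho$ there, which gives $\mathcal L^+\le\mathcal L-0.9\,\eta'G^2$.

Put $\chi=\eta'G^2/(\mathcal L\Lambda)$. Then $\Lambda^+\ge(1+0.9\chi)\Lambda$. Using $\nu\le\rho G^2/\nu$,

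$$\rho^+=\rho+2\eta'\nu+\eta'^2G^2\le(1+1.1\chi)\rho.$$

So $\rho/\Lambda^2$ does not increase. Neither does $\mathcal L\Lambda^2$, because $x\log^2(1/x)$ is increasing on $(0,e^{-2})$. Their product is $\mathcal L\rho$, so both hypotheses persist. Finally, $G^2\ge\nu^2/\rho\ge3.6\,\mathcal L^2/\rho(t_0)$, and so $1/\mathcal L^+\ge1/\mathcal L+3\eta'/\rho(t_0)$. ∎

### A.3 Training Dynamics

Define

$$q_t=\frac{r_t}n+\max_{i,j}A_{ij}|S_{ij}(t)|,\qquad M_t=r_t+\Delta q_t.$$

Property $\mathcal A(s)$ implies that $\|w_i\|,\|v_j\|\le2.1a_s$ and $|b_s|\le5a_s^2$. If $a_s\ge1$, then $\bar w$ and $\bar v$ are within $a_s/5$ of $a_s\theta$, so $b_s\ge a_s^2/2$.

**Lemma A.4.** Let $t<T$, and suppose that $\mathcal A(s)$ and $\mathcal B(s)$ hold for all $s\le t$. With sums over $s\le t$,

$$a_{t+1}\le C\sqrt L,\qquad\sum\eta r_sa_s\le a_{t+1},\qquad\sum\eta M_s\le CL,\tag{3}$$
$$\sum\eta q_s\le CL/\beta,\qquad\sum\eta q_s/a_s\le CL/\beta.\tag{4}$$

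Consequently $\sum\eta q_s\le CLa_{t+1}/\beta$, and $\Omega_{ij}(s)\le CLa_s/\beta$ for $s\le t+1$.

*Proof.* Once $a_s^2\ge8L$, we have $r_s\le m^{-4}$, so $a$ grows by at most a further factor $\exp(\eta Tm^{-4})\le2$. A single step at most doubles $a$. Hence $a_{t+1}\le C\sqrt L$, and $\varepsilon a_s\le C\sqrt{c_0}\le1/10$. Telescoping the definition of $a$ gives

$$\sum\eta r_sa_s\le a_{t+1},\qquad\sum\eta r_s/a_s\le2/a_0,\qquad\sum\eta r_s\le2\log(a_{t+1}/a_0)\le CL.$$

On an edge $e$, we have $|S_e|=\sigma(x_e)/n$ and $x_e\le CL-\beta\Omega_e$. One step increases $\beta\Omega_e$ by at most $\eta\beta/n\le1$. Once $\beta\Omega_e\ge(C+4)L$, all remaining steps together add at most $\beta\eta Tm^{-4}/n\le1$. Thus $\Omega_e(t+1)\le CL/\beta$.

Now compare two edges $e$ and $e'$. If $\beta(\Omega_e-\Omega_{e'})\ge2$, then $\mathcal B$ gives $x_e\le x_{e'}$, so this difference does not increase. It therefore never exceeds $3$, and $|x_e-x_{e'}|\le5$. Since $\log\sigma$ is 1-Lipschitz, $|S_{e'}|\le C|S_e|$. This proves the first bound in (4), which is immediate if there are no edges. It also gives $\sum\eta M_s\le CL$.

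For the second bound in (4), it remains to handle the times with $a_s<1$. At these times $r_s\ge\sigma(-5)$, so $q_s\le2/n\le Cr_s/n$. Their total contribution is at most $C/(na_0)\le C/\sqrt{n\beta}\le C/\beta$. The two consequences follow because $a_s$ is increasing. ∎

We record four further facts, valid at times $s\le t$ under the same hypotheses.

*Size of the weights.* Property $\mathcal B$ and the Lipschitz property of $\log\sigma$ give

$$S_{ij}=\frac rn\big(1+O(\varepsilon a)\big)+O(q)A_{ij}.\tag{5}$$

In particular $|S_{ij}|\le Cq$. Both $\sum_i|S_{ij}|$ and $\mu\sum_j|S_{ij}|$ are at most $r+C(\varepsilon ra+\Delta q)\le CM$. The same estimates hold for weights computed from any scores within $O(\varepsilon a)$ of $x_{ij}$.

*Sums of rows.* By (G2), (G3) and $\Delta a\le\kappa\beta$, any scalars $|c_i|\le1$ satisfy

$$\Big\|\frac1n\sum_ic_iu_i\Big\|\le C(a+\tau),\qquad\Big\|\sum_ic_iA_{ij}u_i\Big\|\le C\kappa\beta.\tag{6}$$

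*Step size.* If $\|p_i-g_i\|\le C\sqrt L$ for all $i$, then (G2) gives

$$\sum_ip_ip_i^\top\preceq CnL\,I.\tag{7}$$

*Slopes.* The function $\phi(x)=(\sigma(-x)-A_{ij})/n$ is decreasing, and $|\phi'|\le|\phi|$. Hence

$$\phi(x)-\phi(\tilde x)=-\lambda(x-\tilde x),\qquad0\le\lambda\le\frac1{4n},\qquad\lambda\le3|\phi(x)|\ \text{ if }|x-\tilde x|\le1.\tag{8}$$

## B Proof of Theorem 4.1

Claims 5.1–5.3, proved in Appendix C, give $\mathcal A(t)$ and $\mathcal B(t)$ for all $t\le T$. Lemma A.4 therefore applies with sums over $s<T$.

**Part (a).** The estimate follows from $\mathcal B(t)$, since $\langle U_i,V_j\rangle=-x_{ij}$ and $\varepsilon a_t\le1/10$. While $a_t<2$, we have $r_t\ge\sigma(-20)$. By (3), this lasts for at most $CL/\eta$ steps. Afterwards $2\le a_t^2/2\le b_t\le CL$.

**Part (c).** Since $\sigma(-y_{ij}\langle U_i,V_j\rangle)=n|S_{ij}|$, equations (3) and (5) give

$$\sum_{s<T}\eta\sum_{i,j}\sigma\big(-y_{ij}\langle U_i,V_j\rangle\big)\le Cnm\sum_{s<T}\eta M_s\le CnmL.$$

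So at some time $t_0<T$ the inner sum is at most $CL/d\le1/2$. Because $\ell(z)\le2\sigma(-z)$ for $z\ge0$, we get $\mathcal L(t_0)\le CL/d$. Property $\mathcal A(t_0)$ and (G1) give $\rho(t_0)\le C\beta\sqrt{nm}$. With $\eta'=\eta/\sqrt{nm}$, it follows that $\eta'\mathcal L\rho\le C\tau^2L$ at time $t_0$.

Both hypotheses of Lemma A.3 hold for small $c_0$. For $t\ge2T$, that lemma gives

$$\mathcal L(t)\le\frac{C\beta nm}{\eta t}\le\frac{nmd}{\eta t}\le\frac Tt.$$

**Part (b).** For $t\ge t_0$ we have $\mathcal L(t)<\log2$, so the iterate is exact. Before $t_0$, part (a) shows that all non-edges are correct except during the first $CL/\eta$ steps. A wrong edge forces $q_t\ge1/(2n)$. By (4), this happens at most $CnL/(\eta\beta)$ times. The total number of inexact iterates is thus at most $CnL/(\eta\beta)\le n/\eta$. ∎

**Proof of Proposition 4.2.** The first column of $A$ has at least $N$ zeros. Exactness would put $N$ specified vectors $U_i(0)$ in a common open half-space through the origin. For $N$ independent isotropic Gaussian vectors in $\mathbb R^d$, this has probability $2^{-(N-1)}\sum_{l<d}\binom{N-1}l$ (Wendel, 1962). Since $d-1\le(N-1)/4$, Hoeffding's inequality bounds it by $e^{-(N-1)/8}$. ∎

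## C Complete Proof

Assume $\mathcal A$, $\mathcal B$ and $\mathcal C$ at times $0,\dots,t$, where $t<T$. Sums over time run over $s\le t$.

### C.1 Proof of Claim 5.1

It suffices to prove (2) at time $t+1$, since the same argument applies at earlier times. Property $\mathcal C(t+1)$ then follows from $a_{t+1}\le C\sqrt L$ and $\kappa L^{5/2}=\sqrt{c_0}\,\varepsilon$.

Fix the deleted row $k$. In this subsection, $i$ ranges over the other rows.

**Closeness of the Scores.** Properties $\mathcal A$ and $\mathcal C$, with Lemma A.4, give

$$\|u_i'-g_i\|\le C\sqrt L,\qquad\|u_i'\|\le C\sqrt\beta,\qquad\|v_j'\|\le Ca.$$

Property $\mathcal B$ and Lemma A.4 give $|x_{kj}|\le CLa$. Since $\langle g_k,v_j\rangle=x_{kj}-\langle w_k,v_j\rangle$,

$$|\langle h,v_j\rangle|\le CLa/n.\tag{9}$$

Let $x'_{ij}$ and $S'_{ij}$ be the scores and weights of the leave-one-out run. Expanding the inner products,

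$$x_{ij}-x'_{ij}=\langle u_i',\psi_j\rangle+\zeta_{ij},\qquad\zeta_{ij}=\langle\delta u_i,v_j\rangle-\Omega_{kj}\langle u_i',g_k\rangle-\langle h,v_j\rangle.\tag{10}$$

By (G4), (9) and the bound on $\Omega$,

$$|\zeta_{ij}|\le Ca\|\delta u_i\|+C\kappa L^{3/2}a/\sqrt\beta.\tag{11}$$

Property $\mathcal C$ now gives $|x_{ij}-x'_{ij}|\le C\varepsilon a\le1$.

Put $\hat u_i=u_i+h$, and let $\hat S_{ij}$ be the weight computed from the score $\langle\hat u_i,v_j\rangle$. Both $S'$ and $\hat S$ satisfy (5). By (8) and (9),

$$|S_{ij}-\hat S_{ij}|\le C(La/n)|S_{ij}|.\tag{12}$$

**Bound on $\delta$.** The state $(\hat u,v)$ follows the leave-one-out update plus an error $\eta f$, with components

$$f_i^u=\mu\sum_j(S_{ij}-\hat S_{ij})v_j,$$
$$f_j^v=S_{kj}w_k+\Big(S_{kj}-\frac1{n-1}\sum_iS_{ij}\Big)g_k+\sum_i(S_{ij}-\hat S_{ij})\hat u_i.$$

By (5), (6) and (12), both $f_i^u$ and the last sum in $f_j^v$ have norm at most $C(La/n)(r\sqrt L+\kappa\beta q)$. In the coefficient of $g_k$, the leading terms $r/n$ from (5) cancel. So the first two terms of $f_j^v$ have norm at most $C\sqrt\beta\,(ra/n+\Delta q/n+qA_{kj})$. Using $\mu m=n$ and $\mu\sum_jA_{kj}\le\Delta$,

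$$\|f\|_*\le\frac{CLa}{\sqrt n}(r\sqrt L+\kappa\beta q)+C\sqrt{\frac\beta n}\,ra+C\sqrt{\Delta\beta}\,q\le C\kappa(ra+\beta q).$$

Let $u_i^\circ$, $v_j^\circ$ and $S_{ij}^\circ$ be the midpoints of $(\hat u_i,u_i')$, $(v_j,v_j')$ and $(\hat S_{ij},S'_{ij})$. Let $\lambda_{ij}$ be the slope in (8) between these two states. The two scores differ by exactly $\langle\delta u_i,v_j^\circ\rangle+\langle u_i^\circ,\delta v_j\rangle$. Subtracting the two updates therefore gives the identity

$$\delta^+=(I-\eta\mathcal G+\eta\mathcal S)\delta+\eta f.$$

Here $\mathcal S\delta$ has components $\mu\sum_jS^\circ_{ij}\delta v_j$ and $\sum_iS^\circ_{ij}\delta u_i$. The operator $\mathcal G$ is self-adjoint for $\|\cdot\|_*$, with quadratic form

$$\mu\sum_{i,j}\lambda_{ij}\big(\langle\delta u_i,v_j^\circ\rangle+\langle u_i^\circ,\delta v_j\rangle\big)^2.$$

By (7), (8) and $\|v_j^\circ\|\le C\sqrt L$, we have $0\preceq\mathcal G\preceq CL\,I$. Hence $I-\eta\mathcal G$ is a contraction. The row and column sums after (5), with Cauchy–Schwarz, bound the norm of $\mathcal S$ by $r+C(\varepsilon ra+\Delta q)$. Dividing by $a^+=(1+\eta r)a$,

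$$\frac{\|\delta^+\|_*}{a^+}\le\big(1+C\eta(\varepsilon ra+\Delta q)\big)\frac{\|\delta\|_*}a+C\eta\kappa\Big(r+\frac{\beta q}a\Big).$$

By (3) and (4), the product of the prefactors is at most $2$, and the additive terms sum to at most $C\kappa L$. Since $\delta(0)=0$, this proves the first bound in (2).

**Bound on $\psi_j$.** Now let $\lambda_i$ be the slope in (8) between $x_{ij}$ and $x'_{ij}$. It satisfies $\lambda_i\le Cq$ and $\sum_i\lambda_i\le CM$. Recall that $\Omega_{kj}^+=\Omega_{kj}-\eta A_{kj}S_{kj}$. By (1) and (10),

$$\psi_j^+=\psi_j-\eta\sum_i\lambda_i\big(\langle u_i',\psi_j\rangle+\zeta_{ij}\big)u_i'+\eta f,$$
$$f=S_{kj}w_k+(1-A_{kj})S_{kj}g_k+\sum_iS_{ij}(\delta u_i-h).$$

Lemma A.2 applies, by (7), (8) and $\eta\le c_0/L$. The first bound in (2) gives $\|\delta\|_*^2\le C\kappa^2L^3$. Hence (11), (3) and (4) yield

$$\sum_s\eta\sum_i\lambda_i\zeta_{ij}^2\le Ca_{t+1}^2\kappa^2L^3\sum_s\eta\Big(q+\frac M\beta\Big)\le\frac{C\kappa^2L^4a_{t+1}^2}\beta.$$

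Next, (5) gives $(\sum_iS_{ij}^2)^{1/2}\le C(r/\sqrt n+\sqrt\Delta\,q)$. So

$$\|f\|\le C\Big[qa+\frac{M\sqrt\beta}n+\Big(\frac r{\sqrt n}+\sqrt\Delta\,q\Big)\kappa La\Big].$$

For the middle term, Lemma A.4 and (G1) give

$$\sum_s\eta M_s\le\frac{a_{t+1}}{a_0}+\frac{C\Delta La_{t+1}}\beta\le Ca_{t+1}\sqrt{\frac n\beta}.$$

Applying (3) and (4) to the other terms,

$$\sum_s\eta\|f\|\le Ca_{t+1}\Big[\frac L\beta+\frac1{\sqrt n}+\kappa L\Big(\frac1{\sqrt n}+\frac{\sqrt\Delta\,L}\beta\Big)\Big]\le\frac{C\kappa La_{t+1}}{\sqrt\beta}.$$

Lemma A.2 now gives the second bound in (2). ∎

### C.2 Proof of Claim 5.2

**Interference.** Put $E_{kj}=\langle g_k,v_j\rangle+\beta\Omega_{kj}$. In terms of the $k$-th leave-one-out run,

$$E_{kj}=\langle g_k,v_j'\rangle+\langle g_k,\psi_j\rangle+(\beta-\|g_k\|^2)\Omega_{kj}.$$

Consider any time $s\le t+1$ at which $\mathcal A(s)$ holds. Then (2) and Lemma A.4 give $\|v_j'\|\le Ca_s$. By (G4), (2) and (G1),

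$$|E_{kj}(s)|\le C\kappa L^2a_s.\tag{13}$$

**Distances Between Columns.** Fix columns $j$ and $l$, and let $z=v_j-v_l$. For a row $i$ adjacent to neither, (8) gives $S_{ij}-S_{il}=-\lambda_i\langle u_i,z\rangle$. By (6), the remaining rows contribute a term $f$ with $\|f\|\le C\kappa\beta q$. Lemma A.2 applies by (7), with $\zeta_i=0$. Hence

$$\|v_j(t+1)-v_l(t+1)\|\le C\kappa\beta\sum_s\eta q_s\le C\kappa La_{t+1}.\tag{14}$$

**Distances Between Rows.** Fix rows $i$ and $l$, and let $z=w_i-w_l$, so that $z(0)=0$. For a column $j$ adjacent to neither,

$$S_{ij}-S_{lj}=-\lambda_j\big(\langle v_j,z\rangle+E_{ij}-E_{lj}\big),\qquad\lambda_j\le Cr/n.$$

The remaining columns contribute a term $f$ with $\|f\|\le C\Delta qa$. We apply Lemma A.2 with weights $\mu\lambda_j$. These sum to at most $Cr$, and $C\eta ra^2\le1$, so the hypothesis of the lemma holds. By (13), (3) and (4),

$$\|w_i(t+1)-w_l(t+1)\|\le C\kappa L^2\Big(\sum_s\eta r_sa_s^2\Big)^{1/2}+\frac{C\Delta La_{t+1}}\beta\le C\kappa L^2a_{t+1}.\tag{15}$$

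**The Averages.** Since $\sum_ig_i=0$, equations (5) and (6) give

$$\bar w^+=\bar w+\eta r\bar v+O(\eta R),\qquad\bar v^+=\bar v+\eta r\bar w+O(\eta R),\qquad R=\varepsilon ra(a+\tau)+\kappa\beta q.$$

Keep the sequence $r_s$ fixed and drop the error terms. Starting from $(2a_0\theta,0)$, the solution is

$$\big((a_s+\pi_sa_0)\theta,\ (a_s-\pi_sa_0)\theta\big),\qquad\pi_s=\prod_{s'<s}(1-\eta r_{s'})\in[0,1].$$

One step amplifies the larger of the two deviations from this solution by at most $1+\eta r_s=a_{s+1}/a_s$. So at time $t+1$ both deviations are at most

$$Ca_{t+1}\sum_s\frac{\eta R_s}{a_s}\le Ca_{t+1}\big(\varepsilon\sqrt L+\varepsilon\kappa L+\kappa L\big)\le\frac{a_{t+1}}{20}.$$

The bounds (14) and (15) are also at most $a_{t+1}/20$. Together, these prove $\mathcal A(t+1)$. ∎

### C.3 Proof of Claim 5.3

By Claim 5.2, the bound (13) holds at time $t+1$. At that time,

$$x_{ij}-b_{t+1}+\beta\Omega_{ij}=E_{ij}+\langle w_i-\bar w,v_j\rangle+\langle\bar w,v_j-\bar v\rangle.$$

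By (13), (14), (15) and $\mathcal A(t+1)$, the right side has absolute value at most

$$C\kappa L^2a_{t+1}(1+a_{t+1})\le C\kappa L^{5/2}a_{t+1}=C\sqrt{c_0}\,\varepsilon a_{t+1}\le\varepsilon a_{t+1}.$$

This is $\mathcal B(t+1)$, and the induction is complete. ∎
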